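# On direct transcription in nonsmooth optimal control: a Runge–Kutta barrier for switching functions of higher order, and two convergent schemes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems whose dynamics switch between two smooth branches according to the sign of a switching function $S$ of order $p\ge2$. On $S=0$ one of the two branches applies. The control is assumed to enter the $p$-th time derivative of $S$ affinely, and to be able to give it either sign where $S$ and its lower derivatives vanish. Terminal constraints are not imposed. We ask whether the optimal values of a direct transcription converge to the true optimal value. For every $p\ge2$ and every Runge–Kutta method with positive weights, uniform step $h$ and one control per stage, there is a problem for which they do not. No change of dynamics or cost in a layer $|S|=O(h^p)$ removes this barrier. Each of these methods does converge if the dynamics are smoothed in a shrinking layer of width $\delta\gg h^{p/(p-1)}$ and the time spent there is penalized with a slowly growing weight. If $S$ and its first $p-2$ time derivatives are affine in the state, the sharp condition is $\delta\gg h^p$. For $p=2$ and a position-dependent switching function, the symplectic Euler method converges without modification. No assumption on the switching structure is made.

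**Keywords:** nonsmooth optimal control problems, order of the switching function, singular state subarcs, direct transcription, Runge–Kutta methods.

## 1. Introduction

This paper deals with optimal control problems (OCPs) in which the sign of a switching function selects one of two smooth state equations. Oberle and Rosendahl (2008) classified such problems by the order $p$ of the switching function and solved examples through multipoint boundary value problems. That approach needs the switching structure in advance, and their conditions for singular state subarcs are limited to $p\le1$. The usual alternative is direct transcription: the state equation is replaced by a Runge–Kutta scheme, and the resulting finite-dimensional problem is minimized. We investigate whether this procedure approximates the given problem at all.

For smooth problems the convergence theory is well developed, see Hager (2000). For discontinuous dynamics, Stewart and Anitescu (2010) showed that fixed-step schemes produce wrong *gradients*. They recovered the correct ones by smoothing, with a step that is small compared with the smoothing width. Their setting is one-sided Lipschitz, which excludes the tangential jumps that occur for $p\ge2$. Nurkanović, Sperl, Albrecht and Diehl (2024) restore the accuracy of trajectories and sensitivities of Filippov systems by locating the switches.

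It is classical that limits of difference schemes solve the convexified inclusion, see Filippov (1988) and Dontchev, Lempio (1992). This does not identify the limit of the optimal values, since convexification may add trajectories that the original system cannot approach. For order one, the competing notions of optimal value were analysed by Barles, Briani and Chasseigne (2013), under a controllability assumption normal to the surface. That assumption fails for $p\ge2$. Barles, Briani and Trélat (2018) assume finitely many switchings. We know of no earlier theorem on the convergence of discrete optimal values for switching functions of higher order.

We prove three results, under the Order Condition (O) below and without terminal constraints.

1. No Runge–Kutta transcription with positive weights, uniform steps and stage controls converges for all problems of a given order $p\ge2$. This remains true after any modification in a layer $|S|=O(h^p)$. For odd $p$ it also holds for partitioned methods (Theorem 1).
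2. Every Runge–Kutta method with positive weights becomes convergent if a sufficiently wide layer is smoothed and penalized. In affine normal form, the threshold for the width is exactly $h^p$ (Theorem 2).
3. For $p=2$ and a position-dependent switching function, the symplectic Euler method converges as it stands (Theorem 3).

Some ingredients are borrowed. The homogeneous norm and the scale $h^p$ are familiar from higher-order sliding modes, see Levant (2005). Spurious periodic orbits of time-stepping schemes were studied by Iserles, Peplow and Stuart (1991). The sign argument in Sections 6 and 7 is a one-dimensional form of Kato's inequality.

Section 2 introduces the problem and its transcriptions, and Section 3 contains the barrier. In Section 4 we show how to replace approximate trajectories by exact ones. The two convergence theorems follow in Sections 5 and 6, and an explicit example in Section 7.

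## 2. Nonsmooth optimal control problems and their transcriptions

**Problem (P)** Minimize $g(x(0),x(1))$ over all measurable $u:[0,1]\to U$ and all absolutely continuous $x:[0,1]\to\mathbb R^n$ with $x(0)\in X_0$ and

$$x'=f(x,u):=\begin{cases}f_1(x,u),&\text{if } S(x)<0,\\ f_2(x,u),&\text{if } S(x)\ge0,\end{cases}\qquad\text{a.e.}\tag{1}$$

The sets $U$ and $X_0$ are nonempty and compact, $U$ is convex, and $g$ is continuous. The functions $S,f_1,f_2$ are smooth, and $|f_\sigma(x,u)|\le C(1+|x|)$. Integral costs are included through an additional state.

Solutions of (1) are called *trajectories*, and they are *admissible* if they start in $X_0$. The infimum in (P), which need not be attained, is denoted by $V$. We call $\sigma\in\{1,2\}$ the *mode*, and we put $\operatorname{sgn}0=1$.

**Order Condition (O)** There are $p\ge2$ and smooth functions $S^{(0)}=S,S^{(1)},\dots,S^{(p-1)}$ of the state such that

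$$\nabla S^{(j)}(x)\cdot f_\sigma(x,u)=S^{(j+1)}(x),\qquad 0\le j\le p-2,\quad\sigma=1,2.\tag{2}$$

Write $\mathbf S=(S^{(0)},\dots,S^{(p-1)})$ and $\Sigma=\{\mathbf S=0\}$. Each function $a_\sigma:=\nabla S^{(p-1)}\cdot f_\sigma$ is affine in $u$ and takes both signs on $U$ at every $x\in\Sigma$. Finally, $X_0\setminus\Sigma$ is dense in $X_0$.

For instance, $X_0$ may be any single point outside $\Sigma$. The circuit equation (D2) of Oberle and Rosendahl (2008) has this form with $p=2$, if $0$ is interior to $U$.

The *jet* of a scalar function $w$ is $(w,w',\dots,w^{(p-1)})$. By (2), the jet of $S(x(\cdot))$ along a trajectory is $\mathbf S(x(\cdot))$. A trajectory that avoids $\Sigma$ is called *regular*. By Taylor's formula it meets $S=0$ only finitely often.

Around each point of $\Sigma$ there are a ball $B$, a number $a_0>0$ and smooth maps $\hat u_\sigma:B\times[-a_0,a_0]\to U$ with

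$$a_\sigma(x,\hat u_\sigma(x,\xi))=\xi.\tag{3}$$

They are obtained by interpolating between two controls at which $a_\sigma$ has opposite signs.

If all convex combinations of $f_1$ and $f_2$ are admitted on $S=0$, then for every control there is a solution on $[0,1]$ through any given point at any given time (Filippov, 1988). We call it a *Filippov solution*. As long as it avoids $\Sigma$, it is a trajectory. After reaching $\Sigma$, a trajectory can be continued inside $\Sigma$ by the feedbacks $\hat u_2(x,0)$. Thus $V$ is finite.

Now fix a Runge–Kutta method with coefficients $\alpha_{il}$ and weights $b_i>0$, $\sum_i b_i=1$. Let $1/h$ be an integer.

**Problem (P$_h$)** Minimize $g(x_0,x_{1/h})+h\sum_{k,i}b_i\,\pi^h(X_{ki})$ subject to $x_0\in X_0$, $u_{ki}\in U$ and

$$X_{ki}=x_k+h\sum_l\alpha_{il}F_{kl},\qquad x_{k+1}=x_k+h\sum_ib_iF_{ki},\qquad F_{ki}=f^h(X_{ki},u_{ki}).\tag{4}$$

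The infimum is denoted by $V_h$. The *plain* transcription has $f^h=f$ and $\pi^h=0$. A transcription has *width at most $d$* if these two identities hold wherever $|S|>d$. In a *partitioned* method each coordinate of $x$ may have its own coefficients and its own positive weights with sum one.

All proofs use the homogeneous norm

$$N(\mathbf y):=\max_{0\le j<p}|y_j|^{1/(p-j)},\qquad \mathbf y=(y_0,\dots,y_{p-1}).$$

For a scalar function, $N$ means the norm of its jet. Lebesgue measure is denoted by $|\cdot|$.

**LEMMA 1** *Let $C_0\ge1$ and $a_0>0$. There is a constant $C=C(p,C_0,a_0)$ such that the following hold.*

*(a) If $\mathbf y$ is Lipschitz on an interval and $|y_j'|\le C_0N^{p-1-j}$ for all $j$, then $N(\mathbf y)$ is $C_0$-Lipschitz.*

*(b) If $w\in W^{p,\infty}(J)$ on a compact interval $J$, $|w^{(p)}|\le C_0$ and $0<\kappa\le1$, then*

$$\big|\{N>0,\ |w|\le\kappa N^p\}\big|\le C\kappa^{1/(p-1)}\big(|J|+\max_JN\big).$$

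*(c) Two nonzero jets of norm at most $\ell$ can be joined in time at most $C\ell$ by a function $w$ with $|w^{(p)}|\le a_0$ whose jet never vanishes.*

*Proof.* (a) Where $N>0$, differentiate a term that attains the maximum.

(b) We may assume that $\kappa$ is small. Suppose first that $N>0$ on $J$. Cut $J$ into consecutive intervals $[t,t+cN(t)]$, truncating the last one. For small $c$, on each of them we have $N\le2N(t)$, and $|w^{(j)}|\ge\frac12N(t)^{p-j}$ for some $j<p$.

If $j=0$, the interval contributes nothing. If $j\ge1$, we use the classical bound $|\{|w|\le\tau\}|\le C(\tau/\inf|w^{(j)}|)^{1/j}$, which follows from a divided difference at $j+1$ well separated points of the set. The contribution is then at most $C\kappa^{1/(p-1)}N(t)$, and summation proves the claim.

If $N$ has zeros, apply this to compact subintervals of each component $J'$ of $\{N>0\}$. On such a component $N\le C_0|J'|$.

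(c) By scaling, let $\ell=1$. For large $C$, the Hermite interpolant on $[0,C]$ satisfies $|w^{(p)}|\le a_0/2$. Add $t^p(C-t)^pq(t)$ with $\deg q<p$. For each interior $t$, exactly one $q$ makes the jet vanish at $t$. These $q$ form a smooth curve in a space of dimension $p\ge2$, so some arbitrarily small $q$ avoids the curve. ∎

A function as in (c) will be called a *transition*.

## 3. Direct transcription, thin layers

**THEOREM 1** *Let $p\ge2$ and $M\ge0$. Fix a Runge–Kutta method with positive weights, which may be partitioned if $p$ is odd. Then there are a problem (P) satisfying (O), with linear $\mathbf S$, and a number $c_0>0$ such that*

$$V_h\le V-c_0$$

*for all small $h$ and every transcription (P$_h$) with this method of width at most $Mh^p$.*

Call $\chi\in\{1,-1\}$ *permitted* if $p$ is odd, or if $p$ is even and $\chi=(-1)^{p/2-1}$. For a permitted sign and parameters $\Lambda,\Gamma>0$ we use the following problem.

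**Problem (T)** Minimize $z(1)$ subject to

$$y^{(p)}=\chi\,\operatorname{sgn}(y)\,(u_1-u_2),\qquad z'=\Lambda\Big(\frac{y^2}{1+y^2}+u_2\Big)-u_1,\qquad u\in[0,1]^2.$$

The initial jet of $y$ is free in the closed unit ball, $z(0)=0$, and $S=\Gamma y$.

This problem satisfies (O). Its value $V_\Lambda\le0$ does not depend on $\Gamma$. The cost rewards motions near $y=0$ in which $\chi y^{(p)}$ has the sign of $y$. We show that the differential equation cannot sustain such motions, whereas the scheme can.

**LEMMA 2** *$V_\Lambda\to0$ as $\Lambda\to\infty$.*

*Proof.* Consider admissible trajectories of nonpositive cost as $\Lambda\to\infty$. Then $\int u_2\to0$ and $y\to0$ in measure. The functions $y$ are bounded in $W^{p,\infty}$, so the Arzelà–Ascoli theorem gives $\max N\to0$. It suffices to prove $\int u_1\to0$.

Let $m=\lfloor p/2\rfloor$ and

$$Q:=\chi\sum_{i=0}^{m-1}(-1)^iy^{(i)}y^{(p-1-i)},$$

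with the additional term $\frac12\chi(-1)^m(y^{(m)})^2$ if $p$ is odd. Then $Q'=\chi yy^{(p)}$ for odd $p$, and $Q'=\chi yy^{(p)}+(y^{(m)})^2$ for even $p$. In both cases

$$Q'\ge|y|(u_1-u_2),\qquad |Q|\le pN^{p+1},\qquad|Q'|\le2N^p.$$

For $0<\gamma<1$ put $D=\max\{|Q|^{1/(p+1)},\gamma N\}$ and $\Phi=Q/D^p$, with $\Phi=0$ where $N=0$. We have $\gamma N\le D\le pN$, $|\Phi|\le D$ and $|N'|\le1$.

Almost everywhere on $\{N>0\}$, according to which term attains the maximum in $D$,

$$\Phi'=\frac{Q'}{(p+1)D^p}\qquad\text{or}\qquad\Big|\Phi'-\frac{Q'}{D^p}\Big|\le p\gamma.$$

Hence $\Phi$ is Lipschitz. On $\{N>0\}$ it satisfies $\Phi'\ge c\,|y|u_1/N^p-\gamma^{-p}u_2-p\gamma$, where $c=c(p)>0$. Integration gives

$$c\int_{\{N>0\}}\frac{|y|u_1}{N^p}\le2p\max N+\gamma^{-p}\int u_2+p\gamma.$$

Since $\gamma$ is arbitrary, the left side tends to zero. On $\{N=0\}$ we have $u_1=u_2$ a.e. Lemma 1(b) therefore gives $\limsup\int u_1\le C\kappa^{1/(p-1)}$ for every $\kappa\in(0,1]$. ∎

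**LEMMA 3** *For a method as in Theorem 1 there are a permitted sign $\chi$ and $c>0$ with the following property. For every integer $L\ge1$, the method with $h=1$, applied to $y^{(p)}=v$, has a solution of period $L+p$ whose stage inputs $v_{ki}$ and stage values $Y_{ki}$ of $y$ satisfy $|v_{ki}|\le1$, $Y_{ki}\ne0$ and*

$$\chi v_{ki}Y_{ki}\ge0\quad(0\le k<L),\qquad\sum_{k=0}^{L-1}\max_i|v_{ki}|\ge cL.$$

*Proof.* The stage equations can be solved successively for $y_{p-1},\dots,y_0$. A step therefore has the form $\mathbf y^+=P\mathbf y+Gv$, and the vector $Y$ depends linearly on $(\mathbf y,v)$. The matrix $P-I$ is strictly upper triangular with ones on the superdiagonal, and the last entry of $G(1,\dots,1)^{\mathrm T}$ is one. So the system is controllable in $p$ steps.

We claim that there are a permitted sign $\chi$, a number $c_1>0$, real numbers $\omega_\nu$ with $\chi\omega_\nu\ge c_1$, and complex solutions of the step equations with

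$$\mathbf y\ne0,\qquad\mathbf y^+=\lambda_\nu\mathbf y,\qquad v=\omega_\nu Y,\qquad|\lambda_\nu|\to1.\tag{5}$$

*Runge–Kutta methods.* Let $R(\zeta)=1+\zeta+O(\zeta^2)$ be the rational stability function. For all but finitely many $\zeta$, the vector $\mathbf y=(1,\zeta,\dots,\zeta^{p-1})$ gives a solution with $v=\zeta^pY$ and $\mathbf y^+=R(\zeta)\mathbf y$.

For any permitted $\chi$, the set $\{\chi\zeta^p>0\}$ contains a ray in the open right half-plane and a ray in the open left half-plane. Near the origin, $|R|>1$ on the first ray and $|R|<1$ on the second. The rays meet at infinity on the Riemann sphere, and $|R|$ is continuous on the sphere with values in $[0,\infty]$. Hence $|R(\zeta^*)|=1$ at some $\zeta^*\ne0$ on these rays, possibly $\zeta^*=\infty$. Approaching $\zeta^*$ along a ray gives (5).

*Partitioned methods, $p$ odd.* The feedback $v=\omega Y$ gives a step matrix that is rational in $\omega$. After a diagonal scaling, it represents one step of size $|\omega|^{1/p}$ for $y^{(p)}=\operatorname{sgn}(\omega)y$. For small $\omega$ its eigenvalues are therefore $1+|\omega|^{1/p}(\zeta+o(1))$, where $\zeta^p=\operatorname{sgn}\omega$.

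The numbers of eigenvalues outside the unit circle for $\omega\to0^+$ and for $\omega\to0^-$ add up to $p$, so they differ. The coefficients of the characteristic polynomial are rational in $\omega$. Its roots, as an unordered tuple on the Riemann sphere, thus extend continuously to all $\omega\in\mathbb R\cup\{\infty\}$. On the path from $0^+$ through $\infty$ to $0^-$, some root has modulus one. Approaching that point gives (5), since both signs are permitted. The claim is proved.

In (5) we have $|\mathbf y|\le C|v|$ for large $\nu$. Otherwise, normalize $|\mathbf y|=1$ and let $v\to0$ along a subsequence. A limit of $\mathbf y$ is an eigenvector of $P$, hence of the form $(y_0,0,\dots,0)$ with $y_0\ne0$. Then $Y\to y_0(1,\dots,1)$, which contradicts $|v|\ge c_1|Y|$.

Normalize $\max_i|v_i|=1$. Given $L$, take $\nu$ so large that $\frac12\le|\lambda_\nu|^k\le2$ for $k\le L$, and iterate (5) for $L$ steps. The real and imaginary parts are real solutions with $\chi v_{ki}Y_{ki}\ge0$. One of them has $\sum_{k<L}\max_i|v_{ki}|\ge L/4$.

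Its end states are bounded independently of $L$. We can therefore close the orbit in $p$ further steps, with inputs bounded by a constant $C_1\ge2$ that is independent of $L$. Divide the whole solution by $C_1$. Finally, add a small constant to $y$, which removes zero stage values and preserves the signs of the others. The sign condition persists, because for $k<L$ a zero stage value had zero input. ∎

*Proof of Theorem 1.* Take $\chi$ and $c$ from Lemma 3. Let $c'=c\min_ib_i$, where the $b_i$ are the weights used for $z$. Choose successively $\Lambda$, $L$ and $\Gamma$ such that

$$V_\Lambda>-\frac{c'}4,\qquad\frac{\Lambda p-c'L}{L+p}<-\frac{3c'}4,\qquad\Gamma\min_{k,i}|Y_{ki}|>M.$$

Multiplying $y_j$ by $h^{p-j}$ turns the periodic solution into one for step size $h$. Let $u_1$ and $u_2$ be the positive and negative parts of $\chi\operatorname{sgn}(Y_{ki})v_{ki}$.

Every stage satisfies $|S|>Mh^p$. For small $h$ this is therefore a feasible point of every transcription of (T) under consideration. We have $u_2=0$ outside the $p$ closing steps of each period, and $y=O(h^p)$. Its cost is thus at most $-c'/2$ for small $h$, and we may take $c_0=c'/4$. ∎

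A composition of finitely many Runge–Kutta steps is again a Runge–Kutta step. The theorem thus also covers periodically varying step sizes. A method with a negative weight already fails for the smooth problem of minimizing $\int u$ with $u\in[0,1]$.

## 4. Approximation by regular trajectories

From now on (O) is assumed. We call a sequence $(x_\nu,u_\nu,\theta_\nu)$ on a fixed interval a sequence of *approximate solutions* if the $x_\nu$ are uniformly bounded and uniformly Lipschitz, $0\le\theta_\nu\le1$, and

$$x_\nu'-(1-\theta_\nu)f_1(x_\nu,u_\nu)-\theta_\nu f_2(x_\nu,u_\nu)\to0\quad\text{in }L^1.$$

We also require that, for some $\eta_\nu\to0$, we have $\theta_\nu=0$ where $S(x_\nu)<-\eta_\nu$ and $\theta_\nu=1$ where $S(x_\nu)>\eta_\nu$.

**LEMMA 4** *Let $(x_\nu,u_\nu,\theta_\nu)$ and $(\tilde x_\nu,\tilde u_\nu,\tilde\theta_\nu)$ be approximate solutions with $u_\nu-\tilde u_\nu\to0$ in $L^1$. Suppose that $x_\nu\to\bar x$ uniformly, that $\bar x$ avoids $\Sigma$, and that $\tilde x_\nu(t_0)\to\bar x(t_0)$ for some $t_0$. Then $\tilde x_\nu\to\bar x$ uniformly and $\theta_\nu-\tilde\theta_\nu\to0$ in $L^1$.*

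*Proof.* Pass to a subsequence on which $\tilde x_\nu\to\tilde x$ and both control sequences converge to the same relaxed control $\mu_t$ (Warga, 1972). Along both limit curves, $S$ is a $C^{p-1}$ function with jet $\mathbf S$. Where $S\ne0$, both solve $x'=\int f_\sigma(x,u)\,d\mu_t(u)$ in the mode given by the sign of $S$.

Suppose that the curves agree at $t_1$. Their common nonzero jet determines the strict sign of $S$ immediately before and after $t_1$. On each side they solve the same Lipschitz equation, so they agree near $t_1$. By connectedness, $\tilde x=\bar x$. Both $\theta_\nu$ and $\tilde\theta_\nu$ converge to $1_{\{S(\bar x)>0\}}$ off the finitely many zeros of $S(\bar x)$. ∎

The next lemma concerns the *relay chain*, the special system with $y^{(p)}=A_1$ for $y<0$ and $y^{(p)}=A_2$ for $y\ge0$. Its control $(A_1,A_2)$ ranges over a fixed square centred at the origin.

**LEMMA 5** *Let $(\mathbf y_\nu,A_\nu,\theta_\nu)$ be approximate solutions of the relay chain with $N\ge\frac12$. For large $\nu$ there are $w_\nu\in W^{p,\infty}$ whose jets never vanish and equal $\mathbf y_\nu$ at both endpoints, and such that*

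$$\|w_\nu^{(p)}-A_{\nu,\sigma}\|_\infty\to0,\qquad\|\theta_\nu-1_{\{w_\nu\ge0\}}\|_{L^1}\to0.$$

*Here $\sigma$ is the mode given by the sign of $w_\nu$.*

*Proof.* It suffices to treat subsequences with $\mathbf y_\nu\to\bar{\mathbf y}$. Let $w^-_\nu$ and $w^+_\nu$ be Filippov solutions with control $A_\nu$ and with the prescribed jets at the left and right endpoint, respectively. By Lemma 4 their jets converge to $\bar{\mathbf y}$, so they are regular for large $\nu$.

Choose a compact subinterval on which $\bar y_0\ne0$. There, $w_\nu^+-w_\nu^-$ is a polynomial of degree less than $p$ that tends to zero. Pass from $w_\nu^-$ to $w_\nu^+$ on this subinterval with a fixed smooth cutoff. ∎

Let approximate solutions of (1) on $[0,1]$ start in $X_0$ and converge uniformly to $\bar x$. We call them *resolved* if there are uniformly Lipschitz curves $\mathbf y_\nu\to\mathbf S(\bar x)$, positive numbers $r_\nu,\eta_\nu\to0$, and sets $Z_\nu$ with $|Z_\nu|\to0$, such that the following conditions hold. We omit the index $\nu$ and write $N=N(\mathbf y_\nu)$ and $A_\sigma=a_\sigma(x_\nu,u_\nu)$.

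- **(R1)** $y_{p-1}'-(1-\theta)A_1-\theta A_2\to0$ in $L^1$. Where $N\ge r$, we have $|y_j'-y_{j+1}|\le\eta N^{p-1-j}$ for $j\le p-2$.
- **(R2)** $\{0<N<4r\}\subset Z$.
- **(R3)** Outside $Z$, we have $\theta=1$ if $y_0\ge\eta N^p$, and $\theta=0$ if $y_0<-\eta N^p$.

**PROPOSITION 1** *The limit $\bar x$ of a resolved sequence is a uniform limit of regular admissible trajectories.*

*Proof.* Extend $\bar x$ as a constant beyond $t=1$. Call $t\in[0,1]$ *reached* if for every $\varepsilon>0$ there is a regular admissible trajectory on some $[0,t']$, with $|t'-t|<\varepsilon$, that stays within $\varepsilon$ of $\bar x$. The reached times form a closed set containing $0$. Let $t^*$ be its maximum and suppose that $t^*<1$. We then have endpoints $x^*_\nu\notin\Sigma$ of such trajectories with $x^*_\nu\to\bar x(t^*)$.

If $\bar x(t^*)\notin\Sigma$, continue from $x_\nu^*$ by Filippov solutions with the controls $u_\nu$. By Lemma 4 a later time is reached, which is a contradiction.

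So let $\bar x(t^*)\in\Sigma$, and take $B$, $a_0$, $\hat u_\sigma$ as in (3). We show that $t^*+\tau$ is reached for a small $\tau\le(1-t^*)/2$. Fix $\kappa\in(0,1)$. Below, $o(1)$ refers to $\nu\to\infty$, and constants do not depend on $\nu,\kappa,\tau$. After enlarging $Z$, the first defect in (R1) tends to zero uniformly outside $Z$.

*Step 1: cells and gaps.* By (R1) and Lemma 1(a), $\max\{N,r\}$ is Lipschitz with a fixed constant $C_0$. Put $c=1/(2C_0)$. Starting from $t=t^*$, mark off consecutive intervals until $t^*+\tau$ is covered:

- if $N(t)\ge2r$, take the *cell* $[t,t+cN(t)]$;
- otherwise, take the *gap* from $t$ to the first later time at which $N=4r$, truncated at $t^*+\tau$.

On a cell, $N$ stays between $\frac12N(t)$ and $\frac32N(t)$. There are finitely many intervals. For large $\nu$ they lie in $[t^*,t^*+2\tau]$, because $N(t^*)\to0$.

By (R2), each untruncated gap contains a part of $Z$ of measure at least $2r/C_0$. Hence there are at most $1+C|Z|/r$ gaps.

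Call a cell *good* if $Z$ occupies at most the fraction $|Z|^{1/2}$ of it, and *bad* otherwise. The bad cells have total length at most $|Z|^{1/2}$.

*Step 2: a new switching function.* Rescale a good cell by dividing time by $N(t)$ and $y_j$ by $N(t)^{p-j}$. By (R1) and (R3), any sequence of rescaled good cells gives approximate solutions of the relay chain on $[0,c]$, once $\theta$ is corrected on $Z$.

Lemma 5 thus provides a function $w$ on each good cell. Its errors tend to zero uniformly over all good cells, since otherwise a sequence of cells would contradict the lemma. Note that the rescaling leaves $p$-th derivatives unchanged.

Construct a function $\hat y$ by concatenation.

- On good cells use $(1-\kappa)w$.
- On gaps use the constant $r^p$.
- Replace each bad cell by a transition between the values of $(1-\kappa)\mathbf y$ at its ends.
- Insert a transition wherever a gap meets a cell, and an initial transition from $\mathbf S(x_\nu^*)$.

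The jet of $\hat y$ is continuous and never vanishes. By Lemma 1(c), the transitions have total duration at most $C(|Z|^{1/2}+r+|Z|)+o(1)=o(1)$.

Let $s$ be the time variable of $\hat y$, starting at $t^*$. On good cells and gaps it corresponds to an original time $t=s+o(1)$. Let $\sigma(s)$ be the mode given by the sign of $\hat y(s)$. Call $s$ *retained* if $t$ lies in a good cell, or lies in a gap but not in $Z$. At almost all retained times,

$$\hat y^{(p)}(s)=(1-\kappa)A_{\sigma(s)}(t)+o(1)\quad\text{uniformly}.\tag{6}$$

On good cells this is Lemma 5. In a gap and outside $Z$ we have $N=0$. Hence $\theta=1$, $y_{p-1}'=0$ a.e., and $A_2=o(1)$, which again gives (6).

Moreover, the integral of $|\theta(t)-1_{\{\hat y(s)\ge0\}}|$ over the retained times is $o(1)$. The remaining times have measure $o(1)$ in both time variables.

*Step 3: realization.* Starting at $x_\nu^*$, solve $x'=f_{\sigma(s)}(x,u)$ with the following feedback. At times that are not retained, put $u=\hat u_\sigma(x,\hat y^{(p)})$. At retained times put

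$$u=(1-\kappa)u_\nu(t)+\kappa\,\hat u_\sigma(x,\xi),\qquad\xi=\frac{\hat y^{(p)}(s)-(1-\kappa)a_\sigma(x,u_\nu(t))}{\kappa},$$

with $\xi$ truncated to $[-a_0,a_0]$. This feedback takes values in $U$ and is Lipschitz in $x$. For small $\tau$ the solution stays in $B$.

At retained times $|u-u_\nu(t)|\le C\kappa$. Comparing the integral equations for $x$ and $x_\nu$ therefore gives

$$|x(s)-\bar x(s)|\le o(1)+C\int_{t^*}^s\big(|x-\bar x|+\kappa\big).$$

By Gronwall's inequality, $|x-\bar x|\le C\kappa\tau+o(1)$. Together with (6), this bounds the untruncated $|\xi|$ by $C\tau+o(1)$. For small $\tau$, chosen independently of $\kappa$, the truncation is thus inactive for large $\nu$.

Since $a_\sigma$ is affine in $u$, it follows that $a_\sigma(x,u)=\hat y^{(p)}$ almost everywhere. The initial jets agree, so (2) gives $S(x)=\hat y$. Hence $x$ is a regular trajectory. As $\kappa$ is arbitrary, $t^*+\tau$ is reached, a contradiction.

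Thus $t^*=1$. An approximating trajectory that is slightly too long can be truncated. One that is slightly too short can be prolonged. If $\bar x(1)\notin\Sigma$, any control serves. Otherwise use the feedback $\hat u_\sigma(x,0)$, which continues $S$ as a nonzero polynomial of degree less than $p$ and so avoids $\Sigma$. ∎

Any admissible trajectory, regarded as a constant sequence, is resolved: take $\mathbf y=\mathbf S(x)$ and $Z=\{0<N<4r\}$. Consequently, *$V$ is the infimum over regular trajectories*. By Lemma 4 their controls may be taken piecewise constant. In particular, $V$ is unchanged if only piecewise continuous controls are admitted, as in Oberle and Rosendahl (2008).

## 5. Direct transcription, wide layers

Let $\varphi,\psi:\mathbb R\to[0,1]$ be continuous. Assume that $\varphi=0$ on $(-\infty,-1]$ and $\varphi=1$ on $[1,\infty)$, and that $\psi=1$ on $[-1,1]$ and $\psi=0$ outside $[-2,2]$. For $\delta=\delta(h)>0$ and $K=K(h)>0$ we put

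$$f^h=\big(1-\varphi(S/\delta)\big)f_1+\varphi(S/\delta)f_2,\qquad\pi^h=K\,\psi(S/\delta).\tag{7}$$

If $\varphi$ and $\psi$ are smooth, this removes the discontinuity from (P$_h$) without introducing integer variables or complementarity constraints.

**THEOREM 2** *Assume (O), and use (7) with any Runge–Kutta method with positive weights. Suppose that, as $h\to0$,*

$$\delta\to0,\qquad K\to\infty,\qquad K(\delta+h)^{1/(p-1)}\to0,\tag{8}$$

*and that one of the following holds:*

*(i) $\delta/h^{p/(p-1)}\to\infty$;*

*(ii) $S^{(0)},\dots,S^{(p-2)}$ are affine and $\delta/h^p\to\infty$.*

*Then $V_h\to V$. Every uniform cluster point of interpolated discrete trajectories of cost $V_h+o(1)$ is the uniform limit of a minimizing sequence of regular trajectories of (P). The same conclusions hold if only one control per step is allowed.*

*Proof.* For small $h$ all feasible points are uniformly bounded, by linear growth. Divide the $k$-th step into consecutive subintervals of lengths $b_ih$. On the $i$-th one put $x_h'=F_{ki}$, $u_h=u_{ki}$ and $\theta_h=\varphi(S(X_{ki})/\delta)$.

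Then $x_h$ interpolates the nodes, and $|X_{ki}-x_h(t)|\le Ch$ throughout the step. These curves are therefore approximate solutions. By (2), $\mathbf y:=\mathbf S(x_h)$ satisfies

$$y_j'=y_{j+1}+O(h)\quad(j\le p-2),\qquad y'_{p-1}=(1-\theta_h)A_1+\theta_hA_2+O(h).\tag{9}$$

*Upper bound.* Let $(x,u)$ be regular and admissible. Start the scheme at $x(0)$, and use the mean of $u$ over each step at all stages of that step. The stage equations are solvable by Brouwer's theorem, and Lemma 4 gives $x_h\to x$.

Let $w$ have initial jet $\mathbf y(0)$ and satisfy $w^{(p)}=y'_{p-1}$. By (9) its jet is within $O(h)$ of $\mathbf y$, so its norm is bounded away from zero. Lemma 1(b) yields

$$h\sum_{k,i}b_i\,\psi(S(X_{ki})/\delta)\le\big|\{|w|\le2\delta+Ch\}\big|\le C(\delta+h)^{1/(p-1)}.$$

By (8) the penalty tends to zero. Taking the infimum over regular trajectories gives $\limsup V_h\le V$.

*Lower bound.* Take feasible points of cost $V_h+o(1)$, and a subsequence with $x_h\to\bar x$. Let $Z$ be the union of the subintervals whose stage satisfies $|S(X_{ki})|\le\delta$. Then $|Z|\le C/K\to0$.

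Put $r=\delta^{1/p}/8$ and $\tilde N=\max\{N,r\}$. We claim that, uniformly for $t$ in the $k$-th step,

$$y_j'-y_{j+1}=o(\tilde N^{p-1-j})\quad(j\le p-2),\qquad S(X_{ki})-y_0=o(\tilde N^p).\tag{10}$$

In case (i) we have $h=o(r^{p-1})$, so the first assertion follows from (9). For the second, note that $X_{ki}-x_h(t)$ is a linear combination of the $hF_{kl}$ with bounded coefficients, and that $\nabla S(x_h)\cdot F_{kl}=y_1+O(h)$. Thus $S(X_{ki})-y_0=O(h|y_1|+h^2)$. This is $o(\tilde N^p)$, because $h=o(r)$ and $h^2=o(r^p)$.

In case (ii) we have $h=o(r)$. Let $D_j=\max_i|S^{(j)}(X_{ki})-y_j(t)|$. Then $D_{p-1}\le Ch$, and affinity gives $D_j\le Ch(|y_{j+1}|+D_{j+1})$ for $j\le p-2$. By descending induction, $D_j\le Ch\tilde N^{p-1-j}$. Since $|y_j'-y_{j+1}|\le D_{j+1}$, (10) follows.

Now (9) and (10) give (R1). If $N<4r$, then $|S(X_{ki})|\le2(4r)^p\le\delta$ for small $h$, so $t\in Z$. This gives (R2). Outside $Z$ we have $N\ge4r$, and $\theta_h$ is determined by the sign of $S(X_{ki})$. So (10) gives (R3).

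By Proposition 1, $\bar x$ is a uniform limit of regular admissible trajectories. Hence $g(\bar x(0),\bar x(1))\ge V$. As the penalty is nonnegative, both conclusions follow. ∎

The transcription (7) has width at most $2\delta$. Theorems 1 and 2 therefore give a sharp criterion.

**COROLLARY 1** *Fix $p\ge2$ and a Runge–Kutta method with positive weights and stage controls, and assume (8). The values of the transcription (7) converge to $V$ for all problems satisfying (O) with affine $S^{(0)},\dots,S^{(p-2)}$ if and only if $\delta/h^p\to\infty$. For $p=2$ the affinity requirement can be dropped.*

The choice $\delta=h$, $K=|\log h|$ satisfies (8) and (i) for every $p\ge2$. It can thus be used without knowing the order. A boundary condition can be included through a fixed continuous penalty in $g$.

## 6. Order two, the symplectic Euler method

Let $p=2$ and $x=(q,z)$. Suppose that $S=S(q)$, and that the $q$-component of both $f_1$ and $f_2$ is one function $G(q,z)$, independent of the control. Mechanical systems with a force that jumps across a surface in position space are of this form, and so is the circuit (D2). We consider the partitioned method

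$$x_{k+1}=x_k+h\,f(q_k,z_{k+1},u_k),\tag{11}$$

with no smoothing and no penalty. The mode depends only on $q_k$, so (11) is solvable for small $h$.

**THEOREM 3** *Under (O) and the assumptions of this section, the optimal values of the transcription (11) converge to $V$.*

*Proof.* The piecewise linear interpolants $x_h$, with $\theta_h=1_{\{S(q_k)\ge0\}}$ on the $k$-th step, are approximate solutions. As before, Lemma 4 gives $\limsup V_h\le V$. It remains to show that every uniform limit $\bar x$ of interpolants is also the limit of a resolved sequence.

*A sign inequality.* Put $d_k=(S(q_k)-S(q_{k-1}))/h$ for $k\ge1$. Then $d_k=S^{(1)}(q_{k-1},z_k)+h\,\Xi(q_{k-1},z_k,h)$ with a smooth function $\Xi$. Therefore

$$d_{k+1}-d_k=h\,a_{\sigma_k}(x_k,u_k)+O(h^2),$$

where $\sigma_k$ is the mode of the step. Choose $d_0$ so that this also holds for $k=0$.

Let $\mathbf y=(y_0,y_1)$ interpolate $(S(q_k),d_k)$ linearly, and put $v=y_1'$. Then $\mathbf y\to\mathbf S(\bar x)$, and on the $k$-th step

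$$v=a_{\sigma_k}(x_h,u_k)+O(h),\quad y_0'=y_1+O(h),\quad S(q_k)-y_0=O(h|y_1|+h^2).\tag{12}$$

At a node where mode 1 begins we have $y_1<0$, and at a node where it ends we have $y_1>0$. For an interval $J$, let $J_\sigma$ be the part spent in mode $\sigma$, and put $m_\sigma=\int_{J_\sigma}v$. Summing over the components of $J_1$ gives

$$m_1\ge-2\max_J|y_1|,\qquad|m_1+m_2|\le2\max_J|y_1|.\tag{13}$$

*Choice of windows.* For each small $\gamma>0$ we construct one member of the resolved sequence. Let $E=\{t:\bar x(t)\in\Sigma\}$. By the Lebesgue density theorem there are $\ell\le\gamma$ and finitely many nonoverlapping intervals $J$ of length $\ell$, called *windows*, that cover $E$ up to measure $\gamma$ and satisfy $|J\setminus E|\le\gamma\ell$.

By Lemma 1(a), $N(\mathbf S(\bar x))\le\mu/4$ on the windows, where $\mu:=C\gamma\ell$ with a fixed $C\ge1$. Choose $r\le\gamma^2\mu$ so small that the set $\{N(\mathbf S(\bar x))<5r\}$ has measure at most $2\gamma$ outside the windows. Then choose $h\le\gamma r$ in the given sequence so small that $N(\mathbf y)$ differs from $N(\mathbf S(\bar x))$ by less than $r$.

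Outside the windows we change nothing, and we put the times with $N(\mathbf y)<4r$ into $Z$. There (12) gives (R1) and (R3), with $\eta=C\gamma$.

*A profile in each window.* In a window, (13) gives $m_1\ge-\mu$ and $|m_1+m_2|\le\mu$. We divide $J$ into intervals labelled 1 and 2, of total lengths $|J_1|$ and $|J_2|$, and choose a function $w$ as follows.

- If $m_1\le2\mu$, then $|m_1|+|m_2|\le5\mu$. Place the label 1 first and the label 2 second. Let $w$ equal $-\mu^2$ and then $\mu^2$, changing smoothly over a time $\mu$ at the junction.
- If $m_1>2\mu$, let $L=\lceil1/\gamma\rceil$ and alternate intervals of lengths $|J_1|/L$ and $|J_2|/L$. Let $w$ vanish at their ends, with $w''=m_1/|J_1|$ on label 1 and $w''=-m_1/|J_2|$ on label 2. These parabolas join in a $C^1$ manner, with slopes $\pm m_1/(2L)$. Their second derivatives are bounded, because $m_1\le2|m_2|$. Their jets satisfy $c\gamma\mu\le N\le C\mu$.

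On an interval of length $\mu$ at each end of $J$, replace $w$ by a Hermite cubic, so that its jet matches $\mathbf y$ at the ends of $J$. Put these two intervals into $Z$, and in the first case also the junction interval.

The function $w''$ remains uniformly bounded. Outside $Z$, the sign of $w$ agrees with the label and $N\ge5r$. With $\bar v_\sigma=m_\sigma/|J_\sigma|$ on label $\sigma$, we have

$$\int_J|w''-\bar v_\sigma|\le C\mu.\tag{14}$$

*Rearrangement.* Cut the labelled intervals into short pieces. Map each piece with label $\sigma$ onto the whole of $J_\sigma$, increasingly and at constant speed, skipping the complement of $J_\sigma$. This defines a measure-preserving map $\rho:J\to J$.

Replace $u_h$, $\theta_h$ and $x_h'$ by their compositions with $\rho$. The new state agrees with $x_h$ at the ends of $J$ and differs from it by $O(\ell)$ inside. Replace $\mathbf y$ by $(w,w'+\zeta)$, where $\zeta'=v\circ\rho-\bar v_\sigma$ and $\zeta$ vanishes at the ends of every piece. For sufficiently short pieces, $|\zeta|\le\gamma r$.

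As $\gamma\to0$, the new curves are approximate solutions that converge to $\bar x$, and $|Z|\le C\gamma$. In the windows, (R1) follows from (12), (14) and the bound on $\zeta$. Conditions (R2) and (R3) hold by the choice of $w$. Proposition 1 now gives $g(\bar x(0),\bar x(1))\ge V$. ∎

## 7. A nonsmooth OCP of order two

The following example displays the barrier without any computation. Let $0\le\beta<1$.

**Problem (E)** Minimize

$$\int_0^1\big(u^2+(y-\beta)^2\big)\,dt+2|y'(0)|+2|y'(1)|$$

subject to $y''=\operatorname{sgn}y+u$, $|u|\le2$, $|y(0)|\le1$ and $|y'(0)|\le1$.

After cutting off the integrand outside the reachable set, this is a problem (P) satisfying (O) with $p=2$. Summing over the components of $\{y\ne0\}$ gives $\int y''\operatorname{sgn}y\le|y'(0)|+|y'(1)|$. Since $u^2=(y'')^2-2y''\operatorname{sgn}y+1$, the cost is at least

$$1+\int_0^1\big((y'')^2+(y-\beta)^2\big)\,dt.$$

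Thus $V=1$, and the unique solution is $y\equiv\beta$, $u\equiv-1$. For $\beta=0$ it is a singular state arc. For $\beta>0$ it never meets the switching surface.

Apply the classical fourth-order Runge–Kutta method with $u=0$ at the point $(y,y')=(h^2/24,-h/6)$. The four stage values of $y$ are

$$\frac{h^2}{24}\,(1,\,-1,\,5,\,-15).$$

The stage accelerations are $(1,-1,1,-1)$, and the point is a fixed point of the scheme. Similarly, the explicit Euler method with $u=0$ has the orbit $(y_k,y_k')=(-1)^k(h^2/4,-h/2)$. For both plain transcriptions,

$$\limsup_{h\to0}V_h\le\beta^2<1=V.$$

Stage controls play no role here, and the true solution may stay away from the discontinuity.

With stage controls and $\beta=0$, this one problem defeats every Runge–Kutta method with positive weights. For large $L$, the orbit of Lemma 3 has a positive weighted mean $m\le1$ of $v\operatorname{sgn}Y$. Multiply the orbit by $m$, scale it to step size $h$, and put $u=mv-\operatorname{sgn}Y$. The limiting cost is at most $1-m^2$.

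Smoothing without the penalty also fails, for every choice of $\delta\to0$. Indeed, a point with $\varphi(y/\delta)=\frac12$ and $y'=0$ is an equilibrium for $u=0$, and its cost tends to $\beta^2$. In contrast, the schemes of Theorems 2 and 3 give $V_h\to1$.

## 8. Conclusions

For switching functions of order $p\ge2$, Runge–Kutta transcriptions contain oscillations of amplitude $h^p$ that the control system cannot imitate. An optimizer can exploit them, and refining the mesh does not remove the error in the optimal value. Under (O), penalizing a wider layer restores convergence for every order and every switching structure. For order two and a position-dependent switching function, the symplectic Euler method needs no such correction.

The results concern global optimal values. They give no convergence rates and no guarantee for local optimization algorithms. A separate state equation on the switching surface and exact terminal constraints have not been treated. The general barrier is proved for stage controls; for multistage methods with one control per step we have shown it only by example. It also remains open whether some unmodified partitioned method converges for even $p\ge4$.

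## References

Barles, G., Briani, A. and Chasseigne, E. (2013) A Bellman approach for two-domains optimal control problems in $\mathbb R^N$. *ESAIM: Control, Optimisation and Calculus of Variations* **19**, 710–739.

Barles, G., Briani, A. and Trélat, E. (2018) Value function for regional control problems via dynamic programming and Pontryagin maximum principle. *Mathematical Control and Related Fields* **8**, 509–533.

Dontchev, A. and Lempio, F. (1992) Difference methods for differential inclusions: a survey. *SIAM Review* **34**, 263–294.

Filippov, A.F. (1988) *Differential Equations with Discontinuous Righthand Sides.* Kluwer, Dordrecht.

Hager, W.W. (2000) Runge–Kutta methods in optimal control and the transformed adjoint system. *Numerische Mathematik* **87**, 247–282.

Iserles, A., Peplow, A.T. and Stuart, A.M. (1991) A unified approach to spurious solutions introduced by time discretisation. Part I: Basic theory. *SIAM Journal on Numerical Analysis* **28**, 1723–1751.

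Levant, A. (2005) Homogeneity approach to high-order sliding mode design. *Automatica* **41**, 823–830.

Nurkanović, A., Sperl, M., Albrecht, S. and Diehl, M. (2024) Finite elements with switch detection for direct optimal control of nonsmooth systems. *Numerische Mathematik* **156**, 1115–1162.

Oberle, H.J. and Rosendahl, R. (2008) On singular arcs in nonsmooth optimal control. *Control and Cybernetics* **37**, No. 2.

Stewart, D.E. and Anitescu, M. (2010) Optimal control of systems with discontinuous differential equations. *Numerische Mathematik* **114**, 653–695.

Warga, J. (1972) *Optimal Control of Differential and Functional Equations.* Academic Press, New York.
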